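# DONSKER CLASSES AND THE SHATTERING OF A SINGLE SAMPLE

Claude

*Autonomous unpublished manuscript*

A pointwise bounded, pointwise measurable class of square integrable functions is shown to be $P$-Donsker if, with positive probability, the fat-shattering dimension of the set of sequences $(f(X_i)/\sqrt i)_{i\ge1}$ is an integrable function of the scale. No entropy or pre-Gaussian hypothesis is made. The condition follows from the bracketing condition and, given a square integrable envelope, from the uniform entropy and Rudelson–Vershynin conditions. The accompanying bound on the Rademacher averages of samples of size at most $n$ is sharp up to a factor of order $\log^2 n$ for every such class. The condition is not necessary in general, and no condition on the order of magnitude of the expected dimension is both necessary and sufficient.

*AMS subject classification.* 60F17.
*Key words and phrases.* Bracketing number, combinatorial dimension, Donsker class, empirical central limit theorem, shattering, uniform entropy.

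**1. A general result.** Let $X_1,X_2,\dots$ be independent observations from a law $P$ on a measurable space $(\mathscr X,\mathscr A)$, with empirical measure $\mathbb P_n$ and empirical process $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. A class $\mathscr F$ of real functions is $P$-Donsker when $\mathbb G_n$ has a tight weak limit in $l^\infty(\mathscr F)$. Throughout, $\mathscr F$ is a nonempty, pointwise bounded class of measurable, square integrable functions. It is also *pointwise measurable*: every member is the pointwise limit of a sequence from a fixed countable subclass. We put $D=\sup_{f,g\in\mathscr F}|f-g|$ and write $\lesssim$ for inequality up to a universal constant.

Two sufficient conditions for the Donsker property are in general use: the bracketing condition of Ossiander (1987) and the uniform entropy condition of Koltchinskii (1981) and Pollard (1982). They have different proofs, and both entropies can be infinite for a Donsker class. Van der Vaart (1996) extended their reach by applying one or the other on each set of a partition of $\mathscr X$ and summing the bounds. This suggests looking for a single quantity that is bounded by both entropy integrals, is subadditive over partitions and still controls the empirical process.

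For the law of large numbers the decisive quantity is the extent to which the class shatters the sample; see Vapnik and Chervonenkis (1971), Steele (1978) and Talagrand (1987). For the central limit theorem, shattering has been used in two ways. First, by Giné and Zinn (1984) and Talagrand (1988), a class of sets is Donsker if and only if it is pre-Gaussian and the largest shattered subset of $X_1,\dots,X_n$ has size $o_P(\sqrt n)$. Here the pre-Gaussian property must be verified separately. Second, Rudelson and Vershynin (2006), improving Talagrand (2003) and Mendelson and Vershynin (2003), proved that a uniformly bounded class is Donsker for every $P$ if the square root of its combinatorial dimension is integrable. That dimension is a worst case over all configurations of points. The same is true in the recent work of Aiyer, Mansour, Moran, Shao and Waknine (2026) and Alon, Hanneke, Moran and Waknine (2026) on uniform convergence.

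Our condition concerns only the observed points and needs no Gaussian hypothesis. Given a set $T$ of real vectors with a common index set and $t>0$, call a finite set $I$ of indices *$t$-shattered* if there are $\theta^J\in T$, one for each $J\subset I$, such that
$$\theta^J_i-\theta^{J'}_i>t\qquad\text{whenever } i\in J\setminus J'.$$
Subsets of $t$-shattered sets are $t$-shattered. The supremum $\operatorname{vc}(T,t)$ of their sizes is the fat-shattering, or combinatorial, dimension. Define
$$v_n(t)=\operatorname{vc}\Big(\Big\{\Big(\frac{f(X_i)}{\sqrt i}\Big)_{i\le n}\colon f\in\mathscr F\Big\},\,t\Big),\qquad S_n=\int_0^\infty v_n(t)\,dt .$$
Let $v(t)$ and $S$ be the increasing limits as $n\to\infty$, and set $V(t)=\mathrm Ev(t)$.

THEOREM 1.1. *For every $n$,*
$$\mathrm E\sup_{f,g\in\mathscr F}|\mathbb G_n(f-g)|\lesssim \mathrm ES_n. \tag{1}$$
*If $S<\infty$ with positive probability, then $\mathrm ES<\infty$ and $\mathscr F$ is $P$-Donsker.*

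Section 3 shows that, for the classes considered here, this contains the bracketing, uniform entropy and Rudelson–Vershynin theorems, together with their sums over partitions. Sections 4 and 5 treat characteristic functions and classes of sets, and give a criterion in terms of volumes.

The theorem is not a characterization. It forces $PD^2<\infty$, and so does not contain the refinements with weak second moments and majorizing measures of Andersen, Giné, Ossiander and Zinn (1988). Section 6 shows how close it comes to being necessary.

We need two simple facts. Since $\sum_{i\ge1}\mathrm P(Y>i)\le \mathrm EY$ for $Y\ge0$, every measurable $h\ge 0$ satisfies
$$\mathrm E\,\#\{i\colon h(X_i)>t\sqrt i\}\le Ph^2/t^2 . \tag{2}$$
In particular $V(t)\le PD^2/t^2$.

Next let $Z$ be the size of the largest $t$-shattered subset of a given finite set of indices. Forbidding one index lowers $Z$ by at most 1, and does so for at most $Z$ indices. For such self-bounding functions of independent variables, Theorem 6.12 of Boucheron, Lugosi and Massart (2013) gives
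$$\mathrm Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathrm EZ\big)\quad(\lambda\in\mathbb R),\qquad\text{and hence}\quad \operatorname{var}Z\le \mathrm EZ. \tag{3}$$
By taking limits, (3) extends to infinite index sets if $\mathrm EZ<\infty$.

PROOF OF THEOREM 1.1. Suppose first that $\mathrm P(S<\infty)>0$. Since $S\ge\sup_iD(X_i)/\sqrt i$, the Borel–Cantelli lemma gives $PD^2<\infty$, so that $\int_1^\infty V<\infty$. For $0<a<1$, by (3) and Minkowski's inequality, the variable $\int_a^1v$ has standard deviation at most $\int_a^1\sqrt V\le(\int_a^1V)^{1/2}$. If its mean $\int_a^1V$ tended to infinity as $a\downarrow0$, then $S$ would be infinite almost surely. Thus $\mathrm ES<\infty$.

The inequalities defining shattering are strict, so $v_n$ is unchanged when $\mathscr F$ is replaced by its countable subclass. In proving (1) we may assume that $PD=\mathrm ES_1<\infty$. By dominated convergence and the closure theorem for Donsker classes [van der Vaart and Wellner (1996), Theorem 2.10.2], it suffices to treat countable $\mathscr F$.

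Given the observations, apply Theorem 2.1 below to $T=\{(f(X_i)/\sqrt n)_{i\le n}\colon f\in\mathscr F\}$. That theorem involves the vectors $(f(X_i)/\sqrt{n\xi_i})_{i\le n}$, where the $\xi_i$ are independent standard exponential variables, independent of the sample. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of the uniform variables $1-e^{-\xi_i}\le\xi_i$, and set
$$\rho=\max_{i\le n}\big(i/(nU_{(i)})\big)^{1/2}\ge1 .$$
By Daniels (1945), $\mathrm P(\rho^2\ge x)=1/x$ for $x\ge1$, so $\mathrm E\rho=2$.

Relabel the observations in increasing order of the $\xi_i$. They remain a sample from $P$ and are independent of $\rho$. The weight of the $i$th one is now at most $\rho/\sqrt i$, so the dimension at scale $t$ of the weighted vectors is at most $v_n(t/\rho)$. Substitute $t=\rho s$ and take expectations to obtain, for $0<\delta\le\infty$,
$$\mathrm E\int_0^\delta\sqrt{\log N(\varepsilon,\mathscr F,L_2(\mathbb P_n))}\,d\varepsilon\lesssim\int_0^\infty \mathrm Ev_n(s)\min\big(1,\sqrt{\delta/s}\big)\,ds. \tag{4}$$
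Here $N$ denotes the covering number.

For independent random signs $e_i$ let
$$R_n=\mathrm E\sup_{f\in\mathscr F}n^{-1/2}\sum_{i\le n}e_if(X_i).$$
By symmetrization the left side of (1) is at most $4R_n$. Dudley's entropy bound and (4) with $\delta=\infty$ give
$$R_n\lesssim \mathrm ES_n. \tag{5}$$
This proves (1).

If $\mathrm ES<\infty$, then the right side of (4) tends to zero as $\delta\downarrow0$, uniformly in $n$. Moreover $|f_0|+D$ is a square integrable envelope, for any $f_0\in\mathscr F$. The random entropy central limit theorem states that a countable class with a square integrable envelope is Donsker if the left side of (4) tends to zero as $n\to\infty$ followed by $\delta\downarrow 0$ [Giné and Zinn (1984); Giné and Nickl (2016), Theorem 3.7.36]. □

**2. Entropy and shattering.** Let $T\subset\mathbb R^n$ be nonempty and bounded, and let $N(\varepsilon,T)$ be the least number of closed Euclidean balls of radius $\varepsilon$, centered in $T$, that cover $T$. For independent standard exponential variables $\xi_i$ put
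$$W(t)=\mathrm E\operatorname{vc}\big(\{(\theta_i/\sqrt{\xi_i})_{i\le n}\colon\theta\in T\},t\big),\qquad \overline W(t)=\int_t^\infty W(s)\,\frac{ds}s .$$

THEOREM 2.1. *For $0<\delta\le\infty$,*
$$\int_0^\delta\sqrt{\log N(\varepsilon,T)}\,d\varepsilon\lesssim\int_0^\infty W(t)\min\big(1,\sqrt{\delta/t}\big)\,dt .$$

As in Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006), we first show that a large separated set shatters *many* sets of indices. We also follow the latter paper in working at one scale of distances at a time. Those papers then find one *large* shattered set by counting the subsets of the index set. This is not available here, because the number of relevant indices is not controlled. Instead we thin the index set at random. The weights are chosen so that thinning amounts to a change of scale, a device familiar from the series representation of stable laws [e.g., Marcus and Pisier (1984)].

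Let $\Pi$ be a Poisson process on $(0,\infty)\times\{1,\dots,n\}$ with unit intensity on each half line. For $p=(u,i)\in\Pi$ and $\theta\in\mathbb R^n$ set $\theta(p)=\theta_i/\sqrt u$. In this way $T$ becomes a set of vectors indexed by $\Pi$. The representation has three properties.

(a) The number $\nu(\theta,s)$ of points $p\in\Pi$ with $|\theta(p)|>s$ is Poisson with mean $|\theta|^2/s^2$, where $|\theta|$ is the Euclidean norm. Indeed these are the points with $u<\theta_i^2/s^2$.

(b) The largest $t$-shattered subset of $\Pi$ has expected size $W(t)$. Two points on one half line give positively proportional coordinates, so they cannot both belong to a shattered set. Replacing a point by the first point of its half line can only widen the gaps.

(c) If each point of $\Pi$ is retained independently with probability $q$, then the largest $t$-shattered set of retained points has expected size $W(t/\sqrt q)$. Indeed the retained points are distributed as the image of $\Pi$ under $u\mapsto u/q$.

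LEMMA 2.2. *Let $A\subset T$ have $e^k\ge2$ elements, with $\varepsilon<|\theta-\theta'|\le4\varepsilon$ for all distinct $\theta,\theta'\in A$. Then*
$$k\lesssim\overline W\Big(\frac{\varepsilon}{110\sqrt k}\Big).$$

PROOF. Applying (a) to the difference of two elements of $A$ gives $W(s)\ge1-e^{-\varepsilon^2/s^2}$. Thus $\overline W(\varepsilon)$ exceeds a positive universal constant, which settles the case $|A|\le3$.

Assume that $|A|\ge4$ and put $t=\varepsilon/(55\sqrt k)$. After translating $T$ we may suppose that $0\in A$, so that $|\theta|\le4\varepsilon$ on $A$. To each $\theta\in A$ attach the integer vector $y$ with coordinates
$$y_p=\lfloor\theta(p)/t+1/2\rfloor,\qquad p\in\Pi .$$

For distinct $\theta,\theta'\in A$ the Poisson variable $\nu(\theta-\theta',11t)$ has mean $\mu\ge25k$. It is therefore below $12k$ with probability at most $e^{-\mu/8}\le e^{-3k}$. There are fewer than $e^{2k}$ pairs. Thus with probability at least $1-e^{-k}\ge3/4$, any two of the integer vectors differ by at least 11 in at least $12k$ coordinates.

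Fix $\theta\in A$. Almost surely the support of $y$ has size $\nu(\theta,t/2)$, whose mean is at most $440^2k\le2^{18}k$. Define
$$\Lambda(y)=\sum_p\log_+\big(2^{-13}|y_p|\big).$$
Since $|y_p|\le2|\theta(p)|/t$,
$$\mathrm E\Lambda(y)\le\int_1^\infty \mathrm E\nu\big(\theta,2^{13}st/2\big)\,\frac{ds}s\le\frac{2^{18}k}{2\cdot2^{26}}=\frac k{512}.$$
Call $\theta$ good if the support of $y$ has size at most $2^{22}k$ and $\Lambda(y)\le k/32$. By Markov's inequality a given $\theta$ fails to be good with probability at most $1/8$. Hence with probability at least $3/4$, at least half of the elements of $A$ are good.

Consider the event, of probability at least $1/2$, on which both conclusions hold. The set $B$ of integer vectors of the good elements has at least $e^k/2$ members. Restricted to the union of their supports, it satisfies the hypotheses of Lemma A.1 with $a=2^{22}k$ and $b=12k$. In the terminology of the Appendix, $B$ therefore surrounds at least $(e^k/2)^{1/2}$ pairs $(I,z)$.

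Let $(I,z)$ be such a pair. Then $I$ is $t$-shattered by $T$, because $y_p-y'_p\ge2$ implies $\theta(p)-\theta'(p)>t$. Furthermore some $y\in B$ has $|y_p|\ge|z_p|+1$ for every $p\in I$. With $w(j)=\min(1,2^{13}/(|j|+1))^2$ it follows that
$$\prod_{p\in I}w(z_p)\ge e^{-2\Lambda(y)}\ge e^{-k/16}.$$
Let $Z(\lambda)=\sum_I\lambda^{|I|}$, the sum being over all $t$-shattered $I\subset\Pi$, including the empty set. The sum is finite because $T$ is bounded. Since $\sum_{j\in\mathbb Z}w(j)\le2^{15}$, summing the last display over the surrounded pairs gives
$$Z(2^{15})\ge e^{-k/16}(e^k/2)^{1/2}\ge e^{k/8}.$$
Off the event we still have $Z(2^{15})\ge1$. Thus $\mathrm E\log Z(2^{15})\ge k/16$.

On the other hand, apply Lemma A.2 conditionally on $\Pi$, and then use (b) and (c). This gives
$$\mathrm E\log Z(2^{15})\le\int_0^1W(t/\sqrt q)\,\frac{dq}q+W(t)\log2^{15}\le17\,\overline W(t/2),$$
since the integral equals $2\overline W(t)$ and $W(t)\log2\le\overline W(t/2)$. □

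PROOF OF THEOREM 2.1. For $j\in\mathbb Z$ let $\varepsilon_j=2^{-j}$, and let $e^{k_j}$ be the largest size of a subset of $T$ whose mutual distances lie in $(\varepsilon_j,4\varepsilon_j]$. The part of $T$ in a ball of radius $2\varepsilon_j$ can be covered by $e^{k_j}$ balls of radius $\varepsilon_j$. Hence $\log N(\varepsilon_i,T)\le\sum_{j\le i}k_j$, and
$$\int_0^\delta\sqrt{\log N(\varepsilon,T)}\,d\varepsilon\le\sum_j\sqrt{k_j}\,\min(\delta,2\varepsilon_j).$$
When $k_j>0$ put $t_j=\varepsilon_j/(110\sqrt{k_j})\le\varepsilon_j$. Then $\varepsilon_j\sqrt{k_j}=110k_jt_j$, so the $j$th term of the sum is at most
$$440\int_{t_j/2}^{t_j}k_j\min(1,\delta/t)\,dt .$$

Fix $t$ and consider the indices $j$ with $t_j/2<t\le t_j$. For these, $k_j$ lies between $a_j/4$ and $a_j$, where $a_j=(\varepsilon_j/110t)^2$ is a geometric sequence. By Lemma 2.2 each of these $k_j$ is $\lesssim\overline W(t)$, and therefore so is their sum. The entropy integral is thus bounded by a multiple of
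$$\int_0^\infty\overline W(t)\min(1,\delta/t)\,dt=\int_0^\infty \frac{W(s)}s\int_0^s\min(1,\delta/t)\,dt\,ds .$$
The inner integral is at most $2s\min(1,\sqrt{\delta/s})$. □

**3. Bracketing, uniform entropy and partitions.** The classical conditions both lead to an estimate of the following form.

LEMMA 3.1. *Let $H\ge0$ be nonincreasing, and suppose that $V(t)\le c\,(H(\varepsilon)+\varepsilon^2/t^2)$ for all $\varepsilon,t>0$. Then $\mathrm ES\le10c\int_0^\infty\sqrt{H(\varepsilon)}\,d\varepsilon$.*

PROOF. We may assume that $H$ is finite and not identically zero. Put $\varepsilon_j=2^{-j}$, $H_j=H(\varepsilon_j)$ and $t_j=\varepsilon_j/\sqrt{H_j}\le\infty$ for $j\in\mathbb Z$. The intervals $(t_{j+1},t_j]$ cover $(0,\infty)$. Using the hypothesis with $\varepsilon=\varepsilon_j$, the integral of $V$ over the $j$th interval is at most $c(\varepsilon_j\sqrt{H_j}+4\varepsilon_{j+1}\sqrt{H_{j+1}})$. Sum over $j$. □

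Let $N_{[\,]}(\varepsilon)$ be the least number of brackets $[l,u]$ with $\|u-l\|_{P,2}\le\varepsilon$ that cover $\mathscr F$. Given a finite measurable envelope $F$ with $0<PF^2<\infty$, let $d(s)$ be the dimension at scale $s$ of $\{f/F\colon f\in\mathscr F\}$, viewed as a set of vectors indexed by $\{F>0\}$.

COROLLARY 3.2. *With $Q$ ranging over the finitely supported laws for which $QF^2>0$,*
$$\mathrm ES\lesssim\int_0^\infty\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon, \tag{6}$$
$$\mathrm ES\lesssim\|F\|_{P,2}\int_0^2\sqrt{d(s)}\,ds\lesssim\|F\|_{P,2}\int_0^1\sup_Q\sqrt{\log N(\varepsilon\|F\|_{Q,2},\mathscr F,L_2(Q))}\,d\varepsilon. \tag{7}$$
*If $\mathscr X=\bigcup_j\mathscr X_j$ is a countable measurable partition and $\mathscr F_j=\{f1_{\mathscr X_j}\colon f\in\mathscr F\}$, then $S(\mathscr F)\le\sum_jS(\mathscr F_j)$.*

PROOF. Take $e^H$ brackets of size at most $\varepsilon$ that cover $\mathscr F$, and let $I$ be $t$-shattered by the functions $f^J$. Some bracket $[l,u]$ contains $f^J$ for at least $2^{|I|}e^{-H}$ sets $J$. Two such sets can differ only at indices with $(u-l)(X_i)>t\sqrt i$. Hence
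$$|I|\le H/\log2+\max_{[l,u]}\#\{i\colon(u-l)(X_i)>t\sqrt i\}.$$
Each count $Y$ on the right is a sum of independent indicators, so $\mathrm Ee^Y\le\exp(2\varepsilon^2/t^2)$ by (2). The expected maximum is therefore at most $H+2\varepsilon^2/t^2$. Thus $V(t)\le3(H+\varepsilon^2/t^2)$, and Lemma 3.1 gives (6).

Again let $I$ be $t$-shattered. The points $X_i$ with $i\in I$ and $sF(X_i)\le t\sqrt i$ are distinct and are $s$-shattered by the functions $f/F$. The remaining indices are counted by (2). Hence $V(t)\le d(s)+s^2PF^2/t^2$, and Lemma 3.1 gives the first inequality in (7).

For the second, let $x_1,\dots,x_d$ be $s$-shattered by the functions $f/F$, and let $Q$ give mass proportional to $F(x_i)^{-2}$ to $x_i$. By the Gilbert–Varshamov bound there are at least $e^{d/8}$ sets $J$ whose pairwise symmetric differences have size at least $d/4$. The corresponding $f^J$ are more than $s\|F\|_{Q,2}/2$ apart in $L_2(Q)$. Thus $d\le8\log N(s\|F\|_{Q,2}/4,\mathscr F,L_2(Q))$.

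Finally, if $I$ is $t$-shattered for $\mathscr F$, then $\{i\in I\colon X_i\in\mathscr X_j\}$ is $t$-shattered for $\mathscr F_j$. □

The first inequality in (7), with constant $F$, recovers the Donsker property under the Rudelson–Vershynin condition. Together, (4) and (6) show that Ossiander's condition implies the random entropy condition. Moreover $\mathrm ES\lesssim\sum_jc_j$ whenever the numbers $c_j$ in Theorem 1.1 of van der Vaart (1996) are bounds on bracketing or uniform entropy integrals, as they are in all of his examples.

For the class $\{\sum_{j\in A}M_j1_{\mathscr X_j}\colon A\subset\mathbb N\}$, with $M_j\ge0$ and $\sum_j M_j^2P(\mathscr X_j)<\infty$, the variable $S$ can be computed. If $\tau_j$ is the index of the first observation in $\mathscr X_j$, then $S=\sum_jM_j/\sqrt{\tau_j}$. Since $\tau_j$ is geometric,
$$\sum_jM_jP(\mathscr X_j)^{1/2}\le \mathrm ES\le2\sum_jM_jP(\mathscr X_j)^{1/2}.$$
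This is the Borisov–Durst series, whose convergence is necessary by Lemma 2.2 of van der Vaart (1996). For these classes Theorem 1.1 is therefore exact.

**4. Characteristic functions.** Let $P$ be a law on $\mathbb R$, and consider the two classes $\{x\mapsto\cos sx\colon0\le s\le1\}$ and $\{x\mapsto\sin sx\colon0\le s\le1\}$. Put $\Delta_s(x)=2|\sin(sx/2)|$, and let $m(\varepsilon)$ be the Lebesgue measure of $\{s\in[0,1]\colon\|\Delta_s\|_{P,2}\le\varepsilon\}$. By Marcus (1981), both classes are Donsker if and only if
$$\int_0^2\sqrt{\log(2/m(\varepsilon))}\,d\varepsilon<\infty. \tag{8}$$
We use only the necessity of (8), which comes from Fernique's theorem on stationary Gaussian processes. Its sufficiency is another special case of Theorem 1.1.

COROLLARY 4.1. *For each of the two classes, $\mathrm ES$ is bounded by a universal multiple of the integral in* (8). *Thus both classes are Donsker if and only if both have $\mathrm ES<\infty$.*

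PROOF. Fix $\varepsilon<2$ and $t>0$. Let $Z$ be the size of the largest $t$-shattered set of indices $i\ge8\varepsilon^2/t^2$, so that $v(t)\le Z+8\varepsilon^2/t^2$. Let $U$ be the set of $s\in[0,1]$ such that $\Delta_s(X_i)\le t\sqrt i/2$ for all these indices.

The functions with parameters $s$ and $s'$ differ by at most $\Delta_{s-s'}$, and $\Delta_{u-u'}\le\Delta_u+\Delta_{u'}$. Hence the translates of $U$ by the $2^Z$ parameters that witness the shattering are disjoint. They lie in $[0,2]$, so $2^Z\operatorname{Leb}(U)\le2$.

Suppose that $\|\Delta_s\|_{P,2}\le\varepsilon$. Each constraint in the definition of $U$ fails with probability at most $1/2$, and by (2) these probabilities sum to at most $4\varepsilon^2/t^2$. Thus $\mathrm P(s\in U)\ge e^{-8\varepsilon^2/t^2}$. By Fubini's theorem and (3),
$$\tfrac12m(\varepsilon)e^{-8\varepsilon^2/t^2}\le \mathrm E2^{-Z}\le e^{-\mathrm EZ/2}.$$
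It follows that $V(t)\le2\log(2/m(\varepsilon))+24\varepsilon^2/t^2$. For $\varepsilon\ge2$ we have $V(t)\le\varepsilon^2/t^2$ by (2). Apply Lemma 3.1. □

**5. Classes of sets and volumes.** For a class of sets let $K_n$ be the size of the largest shattered subset of $\{X_1,\dots,X_n\}$. Then $v(t)=K_n$ for $(n+1)^{-1/2}\le t<n^{-1/2}$. Theorem 1.1 therefore says that the class is Donsker if
$$\sum_{n=1}^\infty n^{-3/2}K_n<\infty$$
with positive probability.

A first moment argument gives nonrandom criteria. For a class of sets let $s_k$ be the probability that $X_1,\dots,X_k$ are distinct and shattered. Such measures of the size of a class of sets are compared in Talagrand (1988), which is the closest earlier work for this case. For a general class let $\operatorname{vol}_k$ be the volume of the convex hull of $\{(f(X_1),\dots,f(X_k))\colon f\in\mathscr F\}$ in $\mathbb R^k$.

COROLLARY 5.1. *The class $\mathscr F$ is $P$-Donsker if*
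$$\sum_{k=1}^\infty k^{-1/2}\big(\mathrm E\operatorname{vol}_k^2\big)^{1/(2k)}<\infty .$$
*A pointwise measurable class of sets is $P$-Donsker if $\sum_kk^{-1/2}s_k^{1/(2k)}<\infty$. In each case $\mathrm ES$ is bounded by a universal multiple of the series.*

PROOF. Let $G$ be the set of $h\in(0,\infty)^k$ for which there are functions $f^J\in\mathscr F$, $J\subset\{1,\dots,k\}$, with $(f^J-f^{J'})(X_l)>h_l$ whenever $l\in J\setminus J'$. Let $\mu_k$ be the expected volume of $\{(h_1^2,\dots,h_k^2)\colon h\in G\}$.

Lowering the coordinates of a point of $G$ keeps it in $G$. Hence the expected number of $(i_1,\dots,i_k)\in\mathbb N^k$ with $(t\sqrt{i_l})_{l\le k}\in G$ is at most $\mu_kt^{-2k}$. By exchangeability of the observations,
$$\mathrm P(v(t)\ge k)\le\frac{\mu_k}{k!\,t^{2k}}.$$
Therefore
$$\mathrm ES=\sum_k\int_0^\infty \mathrm P(v(t)\ge k)\,dt\le2\sum_k(\mu_k/k!)^{1/(2k)}\lesssim\sum_kk^{-1/2}\mu_k^{1/(2k)}.$$
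For a class of sets $\mu_k=s_k$, which gives the second assertion.

In general let $\Gamma$ be the convex hull whose volume is $\operatorname{vol}_k$. If $h\in G$, then by the separation theorem $\Gamma$ contains a translate of $\prod_l[0,h_l]$. Thus $\prod_lh_l\le\operatorname{vol}_k$, and all the vectors $(\pm h_1,\dots,\pm h_k)$ lie in $\Gamma-\Gamma$. The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(\Gamma-\Gamma)\le4^k\operatorname{vol}_k$. Consequently
$$\mu_k=\mathrm E\int_G2^k\prod_lh_l\,dh\le \mathrm E\big[\operatorname{vol}_k\cdot\operatorname{vol}(\Gamma-\Gamma)\big]\le4^k\,\mathrm E\operatorname{vol}_k^2 .\qquad\square$$

For the closed convex subsets of $\mathbb R^d$ and an arbitrary law $P$, the number $s_k$ is the probability that $k$ observations are in convex position. For the uniform law on a square, Valtr (1995) found $s_k=\big(\binom{2k-2}{k-1}/k!\big)^2$. The terms of the series are then $O(k^{-3/2})$, and the theorem of Bolthausen (1978) follows without approximating any convex set.

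For the closed lower layers of $\mathbb R^d$, $s_k$ is the probability that the observations form an antichain. For the uniform law on a square this is $1/k!$, and the series diverges like the harmonic series. That class is indeed not Donsker; see Dudley (1984).

Finally consider sets $A_1,A_2,\dots$ with probabilities $p_1\ge p_2\ge\cdots$ such that $\sum_j p_j^r<\infty$ for some $r$. They form a Donsker class by Dudley (1978). If $k$ points are shattered, then some $A_j$ with $j\ge2^{k-1}$ contains at least half of them. Thus, for $k\ge4r$,
$$s_k\le2^k\sum_{j\ge2^{k-1}}p_j^{k/2}\le2^k\big(p_{2^{k-1}}\big)^{k/4}\sum_jp_j^r .$$
Since $p_j=O(j^{-1/r})$, the numbers $s_k^{1/(2k)}$ decrease geometrically, and $\mathrm ES<\infty$.

This example lies beyond (6) and (7) even after partitioning. Take the $A_j$ independent with $p_j=1/(j+1)$, and restrict them to any set $\mathscr X'$ of positive probability. Among finitely many brackets that cover the restrictions, one contains a subfamily with $\sum p_j=\infty$. By the Borel–Cantelli lemma this bracket has size at least $P(\mathscr X')^{1/2}$. The bracketing numbers are therefore infinite for small $\varepsilon$. Countable VC classes have finite bracketing numbers [Adams and Nobel (2012)], so no such restriction is a VC class. Hence the integrals in (7) are infinite for each of them as well.

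**6. Converse statements.** Unlike the entropy integrals in (6) and (7), the quantity $\mathrm ES_n$ cannot be much larger than the averages that it bounds.

THEOREM 6.1. *For every $n$,*
$$\max_{m\le n}R_m\lesssim \mathrm ES_n\lesssim\log^2(2n)\,\max_{m\le n}R_m .$$
*If $\mathscr F$ is $P$-Donsker and $PD^{2+\eta}<\infty$ for some $\eta>0$, then $V(t)=O(t^{-1}\log(1/t))$ as $t\downarrow0$.*

PROOF. The first inequality follows from (5). For the second, consider the block of indices $2^j\le i<2^{j+1}$. Let $v^{(j)}(t)$ be the size of its largest $t$-shattered subset. Let $r_j$ be the conditional expectation, given the observations, of $\sup_f2^{-j/2}\sum_ie_if(X_i)$, the sum being over the block. Then $\mathrm Er_j=R_{2^j}$.

If a subset $I$ of the block is $t$-shattered, take $f=f^J$ with $J=\{i\in I\colon e_i=1\}$. The conditional expectation of $e_if^J(X_i)$ is at least $t\sqrt i/2$ for $i\in I$ and is zero for $i\notin I$. Hence
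$$v^{(j)}(t)\le\min(2^j,\,2r_j/t).$$
Since $v^{(j)}$ is integer valued, $\int_0^\infty v^{(j)}\le2r_j(1+j\log2)$. Sum over $2^j\le n$ and take expectations.

If $\mathscr F$ is Donsker and $PD<\infty$, then $R=\sup_mR_m<\infty$ [van der Vaart and Wellner (1996), Lemmas 2.3.6 and 2.3.11]. For every integer $l\ge1$,
$$V(t)\le\frac{2lR}t+\sum_{i\ge2^l}P(D>t\sqrt i).$$
By Markov's inequality the last sum is $O(t^{-2-\eta}2^{-l\eta/2})$. Take $l$ of the order of a large multiple of $\log(1/t)$. □

Thus, when $PD^{2+\eta}<\infty$, the Donsker property is implied by $V(t)=O(t^{-1}\log^{-a}(1/t))$ for some $a>1$, and it implies $V(t)=O(t^{-1}\log(1/t))$. Some gap is unavoidable. Once the integral of $V$ diverges, its order of magnitude need not determine whether the class is Donsker.

PROPOSITION 6.2. *Let $1\ge b_j\downarrow0$, with $b_{j+1}\ge\frac34b_j$ and $\sum_{j\ge1}b_j=\infty$. There are a law on a countable set and two classes of subsets such that $V(2^{-j})$ is of exact order $2^jb_j$ for both, while one class is Donsker and the other is not pre-Gaussian.*

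PROOF. Let $B_j$ consist of $n_j=\lceil2^jb_j\rceil\le 2^j$ atoms of mass $4^{-j}$, and put the remaining mass on one further atom. Let $\mathscr C$ be the class of all subsets, and $\mathscr C'$ the class of sets contained in a single $B_j$.

The dimension at scale $2^{-l}$ involves the first $4^l-1$ observations. These hit a given atom of $B_l$ with probability at least $1/2$. For both classes, therefore,
$$n_l/2\le V(2^{-l})\le1+\sum_jn_j\min(1,4^{l-j}).$$
By the assumptions on $b_j$, both bounds are of order $2^lb_l$.

The square roots of the masses sum to at least $\sum_jb_j=\infty$. Hence $\mathscr C$ is not pre-Gaussian, by Lemma 2.2 of van der Vaart (1996).

On subsets of $B_j$ the process $|\mathbb G_n|$ is bounded by $Y_j=\sum_{x\in B_j}|\mathbb G_n1_{\{x\}}|$. We have $\mathrm EY_j\le n_j2^{-j}$, and $\operatorname{var}Y_j\le2P(B_j)$ by the Efron–Stein inequality. Thus
$$\mathrm E\sup_{j>l}Y_j\le\sup_{j>l}n_j2^{-j}+\Big(2\sum_{j>l}P(B_j)\Big)^{1/2},$$
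which tends to zero as $l\to\infty$, uniformly in $n$. The blocks $B_1,\dots,B_l$ have only finitely many subsets. The process indexed by $\mathscr C'$ is therefore asymptotically tight, and $\mathscr C'$ is Donsker. □

## APPENDIX

Here we prove the two counting lemmas used in Section 2.

The first adapts the separating trees of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006) to sparse vectors. Its induction step goes back to Alon, Ben-David, Cesa-Bianchi and Haussler (1997).

Let $\Omega$ be a finite set, $I\subset\Omega$ and $z\in\mathbb Z^I$. Say that $B\subset\mathbb Z^\Omega$ *surrounds* the pair $(I,z)$ if for every $J\subset I$ some $y\in B$ has $y_p>z_p$ for $p\in J$ and $y_p<z_p$ for $p\in I\setminus J$. Every nonempty $B$ surrounds the empty pair.

LEMMA A.1. *Let $B\subset\mathbb Z^\Omega$ be finite and nonempty. Suppose that each member has at most $a$ nonzero coordinates, and that any two distinct members differ by at least $11$ in at least $b$ coordinates. If $a<2^{28}b$, then $B$ surrounds at least $|B|^{1/2}$ pairs.*

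PROOF. The hypotheses pass to subsets, so we can use induction on $|B|$. The case $|B|=1$ is clear. Let $|B|\ge2$, and let $Y,Y'$ be independent and uniform on $B$. We claim that for some $p\in\Omega$ and $j\in\mathbb Z$ the sets $B_-=\{y\in B\colon y_p<j\}$ and $B_+=\{y\in B\colon y_p>j\}$ are nonempty and satisfy
$$|B_-|^{1/2}+|B_+|^{1/2}\ge|B|^{1/2}. \tag{9}$$

Suppose not. Fix $p$, let $c$ be an integer median of $Y_p$, and put $q_l=\mathrm P(Y_p\ge c+l)\le1/2$ for $l\ge1$. Taking $j=c+l$ shows that either $q_{l+1}=0$ or
$$\sqrt{q_{l+1}}<1-\sqrt{1-q_l}\le q_l .$$
Thus $q_6\le q_1^{32}\le2^{-31}q_1$. The same argument applies to the lower tail, whence
$$\mathrm P(|Y_p-c|\ge6)\le2^{-31}\mathrm P(Y_p\ne c)\le2^{-30}\mathrm P(Y_p\ne0).$$
The last step uses that $\mathrm P(Y_p\ne0)\ge1/2$ if $c\ne0$. Since $\mathrm P(Y\ne Y')\ge1/2$, we obtain
$$b/2\le\sum_p\mathrm P(|Y_p-Y'_p|\ge11)\le2^{-29}\sum_p\mathrm P(Y_p\ne0)\le2^{-29}a .$$
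This contradicts $a<2^{28}b$ and proves the claim.

Every pair surrounded by $B_-$ or $B_+$ is surrounded by $B$. If $(I,z)$ is surrounded by both, then $p\notin I$, since otherwise $z_p<j$ and $z_p>j$. Adjoining the index $p$ with value $j$ then gives a pair that is surrounded by $B$ but by neither $B_-$ nor $B_+$. This extension is injective. The number of pairs for $B$ is therefore at least the sum of the numbers for $B_-$ and $B_+$, and (9) completes the induction. □

The second lemma bounds the number of sets in a hereditary family by the sizes of the members that survive thinning. It is close to the random weighting bounds of Barvinok and Samorodnitsky (2007). The proof integrates an occupancy estimate, as in Davies, Jenssen, Perkins and Roberts (2017).

LEMMA A.2. *Let $\mathscr I$ be a nonempty family of subsets of a finite set $\Omega$ that is closed under taking subsets. Let $\phi(q)$ be the expected size of the largest member of $\mathscr I$ inside a random set that contains each point of $\Omega$ independently with probability $q$. Then, for $\lambda>0$,*
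$$\log\sum_{I\in\mathscr I}\lambda^{|I|}\le\int_0^\lambda\phi(q\wedge1)\,\frac{dq}q .$$

PROOF. Let $Z(q)=\sum_{I\in\mathscr I}q^{|I|}$, and choose $I\in\mathscr I$ with probability $q^{|I|}/Z(q)$. Then $\mathrm E|I|=qZ'(q)/Z(q)$.

Because $\mathscr I$ is closed under taking subsets, the conditional probability that $p\in I$ given $I\setminus\{p\}$ is either 0 or $q/(1+q)$. Order $\Omega$. By averaging, the conditional probability that $p\in I$ given the membership of the earlier points is at most $q\wedge1$.

Generating $I$ point by point from independent uniform variables therefore places it inside a random set that contains each point independently with probability $q\wedge1$. Hence $qZ'(q)/Z(q)\le\phi(q\wedge1)$. Divide by $q$ and integrate, using $Z(0)=1$. □
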